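\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Hidden Gaussian Factors in Limiting Singular Value Distributions of Products of Truncated Unitary and Other Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many complex Gaussian factors can be split off the limiting distribution of squared singular values of a matrix product that was built without any. For every probability measure \(\mu\neq\delta_0\) on \([0,\infty)\), we prove that the supremum of the orders of the Fuss-Catalan factors of \(\mu^{\boxtimes s}\) is \(s\kappa(\mu)+O(\sqrt s)\), with an explicit constant \(\kappa(\mu)\geq0\). This follows from a non-asymptotic bound for products of arbitrary measures. We characterize the positivity of \(\kappa(\mu)\) by the mass of \(\mu\) near the origin. When \(\int x^{-1}d\mu=\infty\), the same condition decides whether a multiplicative power of \(\mu\) is infinitely divisible for free additive convolution. For products of square truncations of Haar unitary matrices we find the supremum exactly. For \(s\) truncations to half the dimension it equals \((\sqrt s-1)^2/2\), and the limiting distribution is freely infinitely divisible if and only if \(s\geq6\).
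\end{abstract}

\section{Introduction}

The starting point of this paper is the product of independent \(n\times n\) random matrices
\begin{equation}\label{product}
Y_{r,s}=G_r\cdots G_{s+1}T_s\cdots T_1,\qquad 0\leq s\leq r,
\end{equation}
in which the \(G_j\) are standard complex Gaussian matrices and the \(T_j\) are corners of Haar unitary matrices of size \(2n\). As \(n\to\infty\), the eigenvalue distribution of \(n^{s-r}Y_{r,s}^\ast Y_{r,s}\) tends to the measure \(\mu_{r,s}\) with \(S\)-transform
\begin{equation}\label{Srs}
\frac{(z+2)^s}{(z+1)^r}.
\end{equation}
Gawronski, Neuschel and Stivigny \cite{GNS} expressed its moments through Jacobi polynomials. Neuschel \cite{Neu} obtained the densities and their boundary behavior for all integers \(r\geq s\).

In the matrix model the restriction \(r\geq s\) is forced, because \(r-s\) counts the Gaussian factors. The function \eqref{Srs} makes sense without it. If it is the \(S\)-transform of a probability measure for some \(r=s-m<s\), then
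\[
T_s\cdots T_1\qquad\text{and}\qquad n^{-m/2}G_m\cdots G_1D_n
\]
have the same limiting singular value distribution for suitable deterministic diagonal matrices \(D_n\). In this sense a product of truncated unitary matrices would contain \(m\) Gaussian matrices. We ask whether this happens, for which \(m\), and for which other products.

Let \(\M\) be the set of probability measures on \([0,\infty)\) other than \(\delta_0\). For real \(t\geq0\) let \(FC_t\) be the Fuss-Catalan distribution, with \(S\)-transform \((1+z)^{-t}\). For integer \(t\) it is the limit belonging to a product of \(t\) Gaussian matrices. We call \(FC_t\) a factor of \(\mu\in\M\) if \(\mu=FC_t\boxtimes\tau\) for some \(\tau\in\M\), and we put
\[
g(\mu)=\sup\{t\geq0: FC_t\text{ is a factor of }\mu\}.
\]
Since \(FC_a\boxtimes FC_b=FC_{a+b}\), every \(FC_t\) with \(t<g(\mu)\) is a factor. The measures with the factor \(FC_1\) are the compound free Poisson laws of rate one with nonnegative jumps. In particular they are freely infinitely divisible, a term which here always refers to the \emph{additive} free convolution.

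Existence problems for explicit families have been studied for the Raney distributions \cite{Ml} and the free Bessel laws \cite{BBCC,AH}, and the free infinite divisibility of Raney distributions is treated in \cite{Ml,MSU}. For \eqref{Srs}, the description of \(\boxtimes\)-infinitely divisible laws by Bercovici and Voiculescu \cite{BV} gives existence for real \(r\geq s\geq0\), but it does not reach \(r<s\). For general measures there are factorization theorems of Khintchine type \cite{CG,Wil}, which do not decide whether a prescribed law is a factor. Arizmendi, Hasebe and Sakuma \cite{AHS} proved that \(\boxtimes\) \emph{preserves} the free regular laws, a subclass of the freely infinitely divisible ones. We shall see that repeated multiplication can also \emph{create} free infinite divisibility, after finitely many steps. That free convolutions may have unexpected factors goes back to the failure of the free Cram\'er theorem \cite{BV2}.

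In Section 2 we treat arbitrary measures. The relevant quantity is
\begin{equation}\label{kappa}
\kappa(\mu)=\inf_{\mu(\{0\})-1<z<0}\left(-(1+z)\frac{S_\mu'(z)}{S_\mu(z)}\right)\in[0,\infty).
\end{equation}
The monotonicity of \(S\)-transforms gives \(g(\mu)\leq\kappa(\mu)\). Our main result, Theorem \ref{main}, shows that for high powers this elementary obstruction is to leading order the only one. For every \(\mu\in\M\) and every integer \(s\geq1\), with \(\kappa=\kappa(\mu)\), we have
\begin{equation}\label{powers}
\left(\sqrt{(s-1)\kappa}-\sqrt{2+2\kappa}\right)_+^2\leq g(\mu^{\boxtimes s})\leq s\kappa .
\end{equation}
No moments or regularity are assumed, and the lower bound extends to products of different measures. The constant term \(2\) cannot be lowered. In Theorem \ref{criterion} we prove that \(\kappa(\mu)>0\) if and only if there are \(C>0\) and \(\beta\in(0,1)\) with
\begin{equation}\label{growth}
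\mu([0,ax])\leq Ca^\beta\mu([0,x]),\qquad x>0,\ a\geq1 .
\end{equation}
Among measures with \(\int x^{-1}d\mu=\infty\), this is also the exact condition for some power \(\mu^{\boxtimes s}\) to be freely infinitely divisible.

In Section 3 we return to truncated unitary matrices. Theorem \ref{exact} gives the exact value of \(g\) for square truncations with arbitrary dimension ratios. As a special case, Theorem \ref{family} states that for real \(r\) and \(s>0\) the function \eqref{Srs} is the \(S\)-transform of a measure in \(\M\) if and only if
\[
s-r\leq\tfrac12\left(\sqrt s-1\right)_+^2 .
\]
Thus the first Gaussian factor appears in \(T_s\cdots T_1\) at \(s=6\), and the second at \(s=9\).

\section{Gaussian factors of free multiplicative convolutions of arbitrary measures}

We first fix notation and state the known results that we use. For \(\mu\in\M\) with Stieltjes transform \(F(z)=\int(z-x)^{-1}d\mu(x)\), let
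\[
w_\mu(y)=-yF(-y)=\int\frac{y}{y+x}\,d\mu(x),\qquad y\in\mathbb C\setminus(-\infty,0].
\]
On \((0,\infty)\) this function increases from \(\mu(\{0\})\) to \(1\), and the \(S\)-transform is defined by
\begin{equation}\label{Sdef}
S_\mu(w-1)=\frac{w}{y(1-w)},\qquad w=w_\mu(y),\ y>0 .
\end{equation}
It is nonincreasing, and its values on any interval \((-\epsilon,0)\) determine \(\mu\). We have \(S_{\mu\boxtimes\nu}=S_\mu S_\nu\) and \((\mu\boxtimes\nu)(\{0\})=\max\{\mu(\{0\}),\nu(\{0\})\}\), see \cite{BV,Bel}. For \(t>0\) the measure \(FC_t\) has no atoms \cite{HM}.

We work on the strip \(\St=\{|\Im\zeta|<\pi\}\), with upper half \(\St^+=\{0<\Im\zeta<\pi\}\). Using principal logarithms, put
\[
u_\mu(\zeta)=\log\frac{w_\mu(e^\zeta)}{1-w_\mu(e^\zeta)},\qquad
\Lambda_\mu(v)=-\log S_\mu\Big(\frac{-1}{1+e^v}\Big),\qquad
L(v)=-\log(1+e^{-v}).
\]
The functions \(u_\mu\) and \(L\) are analytic on \(\St\), and \(\Im L>0\) on \(\St^+\). The function \(\Lambda_\mu\) is defined on \(u_\mu(\R)\), hence for all large real \(v\), and it is additive under \(\boxtimes\). The definitions give \(L(u_\mu(\zeta))=\log w_\mu(e^\zeta)\), \(\Lambda_{FC_t}=tL\), and
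\begin{equation}\label{inverse}
u_\mu(\zeta)+\Lambda_\mu(u_\mu(\zeta))=\zeta,\qquad\zeta\in\R .
\end{equation}
The following two facts are usually stated for the \(\eta\)-transform, which is given by \(\eta_\mu(-e^{-\zeta})=-e^{-u_\mu(\zeta)}\).

\begin{itemize}
\item[(A)] An analytic function \(u\) on \(\St\), real on \(\R\), equals \(u_\mu\) for some \(\mu\in\M\) if and only if \(u(\zeta)\to+\infty\) as \(\zeta\to+\infty\) in \(\R\) and \(0<\Im u(\zeta)\leq\Im\zeta\) on \(\St^+\). See \cite{BB}, or \cite[Proposition 2.1]{HZ}.
\item[(B)] If \(f\) is analytic on \(\St\), real on \(\R\), and \(\Im f\geq0\) on \(\St^+\), then \(\Lambda_\sigma=f\) for some (\(\boxtimes\)-infinitely divisible) \(\sigma\in\M\). See \cite[Section 6]{BV}. By \eqref{inverse} and the identity theorem, \(\omega=u_\sigma\) then satisfies \(\omega(\zeta)+f(\omega(\zeta))=\zeta\) on all of \(\St\).
\end{itemize}

By (A), the functions \(u_\mu\) are closed under composition. This operation is the multiplicative monotone convolution \cite{Ber}. Inverting \(u_\tau=u_{FC_b}\circ u_\sigma\) by means of \eqref{inverse}, we see that for every \(\sigma\in\M\) and \(b>0\) there is a measure \(\tau\in\M\) with
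\begin{equation}\label{compose}
\Lambda_\tau(v)=bL(v)+\Lambda_\sigma\big(v+bL(v)\big)\qquad\text{for all large real }v .
\end{equation}

Constructing measures by inversion on the strip is the method by which Belinschi and Bercovici \cite{BB} obtained fractional convolution powers. To use it for division, we need an inequality that carries the real condition \eqref{kappa} into the complex plane.

\begin{theorem}\label{angles}
Let \(\mu\in\M\), \(0<\kappa\leq\kappa(\mu)\) and \(\zeta\in\St^+\), and put
\[
\theta=\Im\zeta,\qquad\alpha=\Im L(u_\mu(\zeta)),\qquad\gamma=\Im\big(\zeta-u_\mu(\zeta)\big).
\]
Then \(\alpha,\gamma\in(0,\pi)\) and
\begin{equation}\label{key}
\frac\kappa\gamma\leq\frac1\alpha+\frac{2+2\kappa}{\pi-\theta}.
\end{equation}
\end{theorem}

\begin{proof}
For \(y\notin(-\infty,0]\) and \(p=0,1,2\), the integrals \(I_p=\int x^p|y+x|^{-2}d\mu(x)\) are finite and positive. Writing \(w=w_\mu(y)\) and \(N=y(1-w)\), we have
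\begin{equation}\label{wN}
w=|y|^2I_0+yI_1,\qquad N=|y|^2I_1+yI_2=\frac{I_2}{I_1}(w-q),
\end{equation}
where
\begin{equation}\label{q}
q=q(y)=|y|^2\Big(I_0-\frac{I_1^2}{I_2}\Big)=\min_{a\in\R}\int\frac{|y|^2(1-ax)^2}{|y+x|^2}\,d\mu(x).
\end{equation}

First let \(y>0\). Then \(w'=I_1\), \(N'=I_2\) and \(S_\mu(w-1)=w/N\). Hence the expression in \eqref{kappa}, taken at \(z=w-1\), equals
\begin{equation}\label{phi}
\phi(y)=\frac{wN'}{Nw'}-1=\frac{q}{w-q}=\frac{w}{yw'}-\frac1{1-w}.
\end{equation}
The assumption \(\phi\geq\kappa\) therefore says that \(q\geq\frac{\kappa}{1+\kappa}w\) on the positive axis.

Now let \(y=e^\zeta=\rho e^{i\theta}\). Since \(|y+x|\leq\rho+x\), the minimum in \eqref{q} gives
\begin{equation}\label{qlower}
q(y)\geq q(\rho)\geq\frac{\kappa}{1+\kappa}\,w_\mu(\rho)>0 .
\end{equation}
We have \(\alpha=\arg w\) and \(\zeta-u_\mu(\zeta)=\log N-\log w\). So \eqref{wN} shows that \(\alpha+\gamma=\arg N=\arg(w-q)\) and that \(0<\alpha<\alpha+\gamma<\theta\). The law of sines in the triangle with vertices \(0,q,w\) yields
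\begin{equation}\label{sines}
\frac{|w|}{q}=\frac{\sin(\alpha+\gamma)}{\sin\gamma}=\cos\alpha+\sin\alpha\cot\gamma .
\end{equation}
On the other hand, the Cauchy-Schwarz inequality gives
\[
|w|^2\leq\int\frac{\rho}{\rho+x}\,d\mu(x)\int\frac{\rho(\rho+x)}{|y+x|^2}\,d\mu(x)=w_\mu(\rho)\big(\rho^2I_0+\rho I_1\big),
\]
and \(\rho^2I_0+\rho I_1=\Re w+\tan(\theta/2)\,\Im w\) by \eqref{wN}. With \(\delta=(\pi-\theta)/2\) this becomes
\begin{equation}\label{CS}
\frac{|w|}{w_\mu(\rho)}\leq\cos\alpha+\sin\alpha\cot\delta .
\end{equation}
Combining \eqref{qlower}, \eqref{sines} and \eqref{CS} and dividing by \(\sin\alpha\), we obtain
\begin{equation}\label{cot}
\kappa\cot\gamma\leq\cot\alpha+(1+\kappa)\cot\delta .
\end{equation}

The claim \eqref{key} reads \(\kappa/\gamma\leq1/\alpha+(1+\kappa)/\delta\), which is obvious if \(\gamma\geq\delta\). Suppose that \(\gamma<\delta\). The function \(h(x)=1/x-\cot x\) is positive and increasing on \((0,\pi)\). Adding \(\kappa h(\gamma)\leq\kappa h(\delta)\) to \eqref{cot} gives
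\[
\frac\kappa\gamma\leq\cot\alpha+\cot\delta+\frac\kappa\delta\leq\frac1\alpha+\frac{1+\kappa}\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Every \(\mu\in\M\) satisfies \(g(\mu)\leq\kappa(\mu)\). In the other direction, let \(\mu_1,\ldots,\mu_s\in\M\), let \(0\leq\kappa_j\leq\kappa(\mu_j)\), and put \(k=\max_j\kappa_j\). Then \(FC_t\) is a factor of \(\mu_1\boxtimes\cdots\boxtimes\mu_s\) for
\begin{equation}\label{t}
t=\left(\sqrt{\kappa_1+\cdots+\kappa_s-k}-\sqrt{2+2k}\right)_+^2 .
\end{equation}
In particular \eqref{powers} holds, and \(g(\mu^{\boxtimes s})=s\kappa(\mu)+O(\sqrt s)\) as \(s\to\infty\) for every fixed \(\mu\in\M\).
\end{theorem}

\begin{proof}
If \(\mu=FC_t\boxtimes\tau\), then \(\tau\) and \(\mu\) have the same mass at the origin, and \(S_\tau(z)=(1+z)^tS_\mu(z)\) is nonincreasing on \((\mu(\{0\})-1,0)\). Taking the logarithmic derivative gives \(t\leq\kappa(\mu)\).

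Now let \(t\) be given by \eqref{t}. We may assume \(t>0\). Put
\[
A=2+2k,\qquad d=\sqrt{At},\qquad\lambda=\frac{d}{d+A}=\frac{\sqrt t}{\sqrt t+\sqrt A},\qquad a_j=\lambda\kappa_j,\qquad b=d+\lambda k .
\]
Then \(b-a_j\geq d\) for all \(j\). Since \(\sum_j\kappa_j-k=(\sqrt t+\sqrt A)^2\), we also have
\begin{equation}\label{budget}
\sum_ja_j-b=\lambda\big(\sqrt t+\sqrt A\big)^2-\sqrt{At}=t .
\end{equation}
The measure \(\mu_j\) need not have the factor \(FC_{a_j}\). We show that the division becomes possible after the change of variable \(v\mapsto v+bL(v)\): there is a measure \(\sigma_j\in\M\) with
\begin{equation}\label{sigmaj}
\Lambda_{\sigma_j}\big(v+bL(v)\big)=\Lambda_{\mu_j}(v)-a_jL(v)\qquad\text{for all large real }v .
\end{equation}

Fix \(j\) and write \(u=u_{\mu_j}\). The function \((b-a_j)L\circ u\) satisfies the hypotheses of (B). So there is a function \(\omega\), with the properties listed in (A), such that
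\begin{equation}\label{omega}
\omega(\zeta)+(b-a_j)L\big(u(\omega(\zeta))\big)=\zeta,\qquad\zeta\in\St .
\end{equation}
Let \(\zeta\in\St^+\), and define \(\theta,\alpha,\gamma\) as in Theorem \ref{angles} for the measure \(\mu_j\) at the point \(\omega(\zeta)\in\St^+\). The imaginary part of \eqref{omega} is
\[
\theta+(b-a_j)\alpha=\Im\zeta<\pi ,
\]
so \(\pi-\theta>d\alpha\). If \(\kappa_j>0\), Theorem \ref{angles} gives
\[
\frac{\kappa_j}{\gamma}\leq\frac1\alpha\Big(1+\frac Ad\Big)=\frac1{\lambda\alpha},
\qquad\text{that is,}\qquad\gamma\geq a_j\alpha .
\]
If \(\kappa_j=0\), the last inequality holds by (A).

Consider \(\tilde u=u\circ\omega+bL\circ u\circ\omega\). This function is analytic on \(\St\), real on \(\R\), and tends to \(+\infty\) at \(+\infty\). On \(\St^+\) both summands have positive imaginary part, and
\[
\Im\tilde u(\zeta)=\theta-\gamma+b\alpha=\Im\zeta-(\gamma-a_j\alpha)\leq\Im\zeta .
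\]
By (A) we have \(\tilde u=u_{\sigma_j}\) for some \(\sigma_j\in\M\). For real \(\zeta\) put \(v=u(\omega(\zeta))\), which takes all large real values. Then \(\tilde u(\zeta)=v+bL(v)\), while \eqref{inverse} and \eqref{omega} give
\[
\zeta=v+\Lambda_{\mu_j}(v)+(b-a_j)L(v).
\]
Since \(\Lambda_{\sigma_j}(\tilde u(\zeta))=\zeta-\tilde u(\zeta)\), this proves \eqref{sigmaj}.

Finally, we apply \eqref{compose} to \(\sigma=\sigma_1\boxtimes\cdots\boxtimes\sigma_s\). By \eqref{sigmaj} and \eqref{budget}, the resulting measure \(\tau\in\M\) satisfies
\[
\Lambda_\tau=bL+\sum_j\big(\Lambda_{\mu_j}-a_jL\big)=\sum_j\Lambda_{\mu_j}-tL
\]
for large real arguments. Hence \(FC_t\boxtimes\tau=\mu_1\boxtimes\cdots\boxtimes\mu_s\). The statements on powers follow because \(\kappa(\mu^{\boxtimes s})=s\kappa(\mu)\).
\end{proof}

\begin{remark}
The upper bound in \eqref{powers} is attained by the Fuss-Catalan distributions. An error of order \(\sqrt s\) does occur: the arcsine law on \([0,1]\) has \(\kappa=1/2\), and Theorem \ref{family} gives \(g=(\sqrt s-1)^2/2\) for its \(s\)-th power.

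Moreover, \(2+2k\) in \eqref{t} cannot be replaced by \(C+C'k\) with constants \(C<2\) and \(C'\). To see this, let \(s\to\infty\), \(\epsilon=1/(s+1)\), \(M=\epsilon^{-1/3}\), and
\[
\mu=\tfrac{3\epsilon}4\delta_0+(1-\epsilon)\delta_1+\tfrac\epsilon4\delta_M .
\]
The nonzero atoms of \(\nu_1\boxtimes\nu_2\) are the nonzero products \(x_1x_2\) for which \(\nu_1(\{x_1\})+\nu_2(\{x_2\})-1\) is positive, and this number is their mass \cite{Bel}. So \(\mu^{\boxtimes s}\) has an atom at \(1\), whereas \(FC_t\boxtimes\tau\) has no nonzero atom for \(t>0\). Thus \(g(\mu^{\boxtimes s})=0\).

It remains to show that \(\kappa(\mu)\geq(2-o(1))/s\). For \(y>0\), the function \(Z=x(1+y)/(x+y)\) takes the values \(0,1,1+d\) at the three atoms, where \(d=(M-1)y/(M+y)\leq M-1\). A change of the parameter in \eqref{q} gives
\[
q=\min_{a\in\R}\int(1-aZ)^2d\mu=\frac{\operatorname{Var}Z}{\int Z^2d\mu}\geq\frac{\epsilon(1-\epsilon)}{1+\epsilon M^2}\cdot\frac{3+d^2}4 .
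\]
Since \((1+d)(3+d^2)-8d=(d-1)^2(d+3)\geq0\), we also have
\[
w\leq\frac y{1+y}+\epsilon=\frac M{M-1}\cdot\frac d{1+d}+\epsilon\leq(1+o(1))\frac{3+d^2}8
\]
uniformly in \(y\). Hence \(\phi\geq q/w\geq(2-o(1))\epsilon\), as required.
\end{remark}

Next we determine when the rate \(\kappa(\mu)\) is positive. The condition \(\int x^{-1}d\mu=\infty\) is understood to include the case of an atom at the origin.

\begin{theorem}\label{criterion}
For \(\mu\in\M\) the following statements are equivalent.
\begin{itemize}
\item[(a)] \(g(\mu^{\boxtimes s})>0\) for some integer \(s\geq1\).
\item[(b)] \(\kappa(\mu)>0\).
\item[(c)] The estimate \eqref{growth} holds for some \(C>0\) and \(\beta\in(0,1)\).
\item[(d)] \(\int x^{-1}d\mu=\infty\), and \(\mu^{\boxtimes s}\) is freely infinitely divisible for some integer \(s\geq1\).
\end{itemize}
In this case, with \(\kappa=\kappa(\mu)\), the measure \(\mu^{\boxtimes s}\) is a compound free Poisson law for every integer \(s\geq1+(1+\sqrt{2+2\kappa})^2/\kappa\).
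\end{theorem}

\begin{proof}
The equivalence of (a) and (b) follows from Theorem \ref{main}. So does the last assertion, because \(FC_1\boxtimes\tau\) is the compound free Poisson law with rate one and jump distribution \(\tau\) \cite[Remark 8]{AHS}. Write \(w=w_\mu\) and \(H(x)=\mu([0,x])\).

Assume (b) and put \(\beta=1/(1+\kappa)\). By \eqref{phi} we have \(yw'/w\leq\beta\), so
\begin{equation}\label{wgrowth}
w(ay)\leq a^\beta w(y),\qquad y>0,\ a\geq1 .
\end{equation}
In particular \(\int(y+x)^{-1}d\mu=w(y)/y\to\infty\) as \(y\to0\). Together with the last assertion, this proves (d). To prove (c), define \(B\) by \(B^{1-\beta}=4\). For \(x>By\) we have \(\frac y{y+x}\leq\frac2B\frac{By}{By+x}\), and therefore
\[
w(y)\leq H(By)+\tfrac2Bw(By)\leq H(By)+\tfrac12w(y).
\]
Thus \(w(y)\leq2H(By)\). Using \(H\leq2w\) and \eqref{wgrowth}, we obtain
\[
H(ax)\leq2w(ax)\leq2(aB)^\beta w(x/B)\leq4B^\beta a^\beta H(x).
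\]

Assume (c). By \eqref{phi} and \eqref{q} we have \(\phi\geq q\geq\mu(\{0\})\), so in proving (b) we may suppose that \(\mu(\{0\})=0\). From \(w(y)=\int_0^\infty H(ay)(1+a)^{-2}da\) and (c) we get \(w\leq C'H\) for a constant \(C'\). Hence, for some \(\delta\in(0,1)\),
\[
w-yw'=\int\frac{y^2}{(y+x)^2}\,d\mu(x)\geq\frac{H(y)}4\geq\delta w .
\]
Choose \(y_0\) with \(w(y_0)=\delta/2\). On \((0,y_0]\), formula \eqref{phi} gives \(\phi\geq(1-\delta)^{-1}-(1-\delta/2)^{-1}>0\). By \eqref{q}, the function \(q\) is nondecreasing on \((0,\infty)\), so \(\phi\geq q(y_0)\) on \([y_0,\infty)\). Finally, \(q(y_0)=0\) would make \(\mu\) a point mass in \((0,\infty)\), which (c) excludes. This proves (b).

For the implication from (d) to (a) we show that
\begin{equation}\label{FID}
\begin{gathered}
\text{a measure }\sigma\in\M\text{ with }\textstyle\int x^{-1}d\sigma=\infty\text{ is freely infinitely divisible}\\
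\text{if and only if it has the factor }FC_1 .
\end{gathered}
\end{equation}
One direction was noted above. For the other we use \cite[Theorem 13]{AHS}: if such a measure \(\sigma\) is freely infinitely divisible, then it is free regular. This means that its free cumulant transform has the form
\[
\mathcal C(z)=\eta z+\int_{(0,\infty)}\frac{zx}{1-zx}\,d\nu(x),
\]
where \(\eta\geq0\) and \(\nu\) is a positive measure integrating \(\min(1,x)\). The defining relation \(\mathcal C(F(z))=zF(z)-1\) extends analytically to all \(z<0\), where it reads
\[
1-w_\sigma(y)=\frac\eta v+\int\frac x{v+x}\,d\nu(x),\qquad v=\frac y{w_\sigma(y)},\quad y>0 .
\]
As \(y\to0\) we have \(v\to0\), while the left side stays in \((0,1)\). Hence \(\eta=0\), and \(\nu\) has total mass in \((0,1]\). Adding an atom at the origin, we complete \(\nu\) to a measure \(\tau\in\M\). Then \(\sigma\) is the compound free Poisson law \(FC_1\boxtimes\tau\), and \eqref{FID} is proved.

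By \eqref{Sdef}, the condition \(\int x^{-1}d\mu=\infty\) says that \(S_\mu\) is unbounded. It therefore passes to \(\mu^{\boxtimes s}\), and \eqref{FID} shows that (d) implies (a).
\end{proof}

\begin{remark}
Condition \eqref{growth} holds if \(\mu\) has an atom at the origin, or a density comparable to \(x^{-c}\) near the origin with \(0<c<1\). All high powers of such a measure are freely infinitely divisible, whatever it looks like away from the origin. For the uniform distribution on \([0,1]\), condition \eqref{growth} fails and \(\int x^{-1}d\mu=\infty\), so none of its powers is freely infinitely divisible. Theorem \ref{criterion} does not decide the free infinite divisibility of powers when \(\int x^{-1}d\mu<\infty\).
\end{remark}

\begin{remark}
The rate can be read off the complex spectrum. Let \(\mu\) be compactly supported and not a point mass, and let \(a\) be an \(R\)-diagonal operator such that \(a^\ast a\) has distribution \(\mu\). By Haagerup and Larsen \cite{HL}, the Brown measure of \(a\) gives mass \(w\) to the centered disc of area \(\pi/S_\mu(w-1)\). So \(\kappa(\mu)\) is the infimum, over these discs, of the mean density in the disc divided by the density on its boundary.
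\end{remark}

\section{Gaussian factors of products of truncated unitary matrices}

Let \(T\) be the \(n\times n\) corner of a Haar unitary matrix of size \(\ell\), where \(\ell/n\to1+c\) with \(c>0\). The limiting eigenvalue distribution of \(T^\ast T\) has the \(S\)-transform \((z+1+c)/(z+1)\). The truncations in \eqref{product} correspond to \(c=1\). To cover all products of such matrices, we fix \(m\geq1\) and positive real numbers \(c_1,\ldots,c_m\) and \(s_1,\ldots,s_m\), and we define
\[
S_t(z)=(1+z)^t\prod_{j=1}^m\Big(\frac{z+1+c_j}{z+1}\Big)^{s_j},\qquad
\Phi(w)=\sum_{j=1}^m\frac{s_jc_j}{w+c_j}-\frac1{w-1},\qquad
t^\ast=\sup_{w>1}\Phi(w).
\]
The function \(\Phi\) tends to \(-\infty\) as \(w\to1+\) and to \(0\) as \(w\to\infty\). So \(0\leq t^\ast<\sum_js_j\), and the supremum is attained if it is positive.

\begin{theorem}\label{exact}
For \(t\in\R\), the function \(S_t\) is the \(S\)-transform of a measure \(\tau_t\in\M\) if and only if \(t\leq t^\ast\). In particular \(g(\tau_0)=t^\ast\). Each \(\tau_t\) is compactly supported, and it is freely infinitely divisible if and only if \(t\leq t^\ast-1\).
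\end{theorem}

\begin{proof}
We begin with existence. Put \(L_j(v)=-\log(1+c_j+c_je^{-v})\). We have to find a measure with \(\Lambda=\sum_js_jL_j-tL\). Since \(\Im L_j>0\) on \(\St^+\), for \(t\leq0\) it is provided by (B).

Let \(0<t\leq t^\ast\). Choose \(w_0>1\) with \(\Phi(w_0)\geq t\) and put \(b=1/(w_0-1)\), so that
\begin{equation}\label{w0}
\sum_j\frac{s_jc_j}{w_0+c_j}\geq t+b .
\end{equation}
For \(\zeta\in\St^+\) let \(v=u_{FC_b}(\zeta)\), \(\vartheta=\Im v\), \(\alpha=\Im L(v)\) and \(\gamma_j=\Im L_j(v)\). From \(v+bL(v)=\zeta\) we get \(\pi-\vartheta>b\alpha\). With \(\rho=|e^{-v}|\), the numbers \(\alpha\) and \(\gamma_j\) are the arguments of \(1+\rho e^{i\vartheta}\) and \(1+1/c_j+\rho e^{i\vartheta}\), so
\[
\cot\alpha=\cot\vartheta+\frac1{\rho\sin\vartheta},\qquad
\cot\gamma_j=\cot\vartheta+\frac{1+1/c_j}{\rho\sin\vartheta}.
\]
It follows that \(0<\gamma_j<\alpha\) and
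\[
\cot\gamma_j=\cot\alpha+\frac1{c_j}\big(\cot\alpha+\cot(\pi-\vartheta)\big).
\]
We add the inequality \(h(\gamma_j)\leq h(\alpha)\), where again \(h(x)=1/x-\cot x\), and use \(\cot x\leq1/x\). This gives
\[
\frac1{\gamma_j}\leq\frac1\alpha+\frac1{c_j}\Big(\frac1\alpha+\frac1{b\alpha}\Big)=\frac{w_0+c_j}{c_j\alpha}.
\]
By \eqref{w0} we conclude that \(\sum_js_j\gamma_j\geq(t+b)\alpha\). So the function
\[
f=\Big(\sum_js_jL_j-(t+b)L\Big)\circ u_{FC_b}
\]
satisfies the hypotheses of (B), and \(f=\Lambda_\sigma\) for some \(\sigma\in\M\). Since \(u_{FC_b}(v+bL(v))=v\) for real \(v\), formula \eqref{compose} yields a measure with \(\Lambda=\sum_js_jL_j-tL\).

Conversely, suppose that \(S_t\) is the \(S\)-transform of \(\tau\in\M\). Let \(F\) be the Stieltjes transform of \(\tau\) and put \(W(z)=zF(z)\). By \eqref{Sdef}, for large negative \(z\) we have \(R(W(z))=z\), where
\begin{equation}\label{R}
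R(w)=\frac{w^{1-t}}{w-1}\prod_j\Big(\frac w{w+c_j}\Big)^{s_j},\qquad\frac{wR'(w)}{R(w)}=\Phi(w)-t .
\end{equation}
The function \(R\) has a simple pole at \(1\), and \(W(z)\to1\) as \(z\to-\infty\). So \(W\) coincides with the local inverse of \(R\), which is analytic at infinity and real on the real axis. By Stieltjes inversion, \(\tau\) has compact support. Let \(x^\ast>0\) be the largest point of the support.

Suppose that \(t>t^\ast\). Then \(R'<0\) on \((1,\infty)\), and \(R(w)\sim w^{-t}\to0\) as \(w\to\infty\). The inverse of \(R|_{(1,\infty)}\) is therefore real analytic on \((0,\infty)\), and it agrees with \(W\) on \((x^\ast,\infty)\). Hence \(F\) extends analytically to a disc around \(x^\ast\), with real values on the real axis. Then \(\tau\) has no mass near \(x^\ast\), a contradiction. This proves \(t\leq t^\ast\).

Finally, let \(t\leq t^\ast\). Since \(t<\sum_js_j\), the function \(S_t\) is unbounded on \((-1,0)\), so \(\int x^{-1}d\tau_t=\infty\). By \eqref{FID}, the measure \(\tau_t\) is freely infinitely divisible if and only if \(S_{t+1}\) is an \(S\)-transform, that is, if and only if \(t+1\leq t^\ast\).
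\end{proof}

We now specialize to the family \eqref{Srs} and describe the right endpoint of the spectrum in the new range \(r<s\).

\begin{theorem}\label{family}
Let \(r\in\R\) and \(s>0\). There is a measure \(\mu_{r,s}\in\M\) with \(S\)-transform \eqref{Srs} if and only if
\begin{equation}\label{range}
s-r\leq\tfrac12\left(\sqrt s-1\right)_+^2 .
\end{equation}
In this case \(g(\mu_{r,s})=r-s+\frac12(\sqrt s-1)_+^2\), and \(\mu_{r,s}\) is freely infinitely divisible if and only if this number is at least \(1\). In particular, for integer \(s\), the measure \(\mu_{s,s}\) is freely infinitely divisible if and only if \(s\geq6\).

If \eqref{range} holds and \(r<s\), then the largest point of the support is
\[
x^\ast=\frac{(w^\ast)^{r+1}}{(w^\ast-1)(w^\ast+1)^s},\qquad
w^\ast=\frac{s-1-\sqrt{(2r+1-s)^2-4s}}{2(s-r)} .
\]
Near \(x^\ast\) the measure has a density. It vanishes like \((x^\ast-x)^{1/2}\) if the inequality \eqref{range} is strict, and like \((x^\ast-x)^{1/3}\) if it is an equality.
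\end{theorem}

\begin{proof}
We apply Theorem \ref{exact} with \(m=1\), \(c_1=1\), \(s_1=s\) and \(t=s-r\). Here
\[
\Phi(w)=\frac s{w+1}-\frac1{w-1}.
\]
For \(s\leq1\) this is negative on \((1,\infty)\), so \(t^\ast=0\). For \(s>1\) the maximum is attained where \(w+1=\sqrt s\,(w-1)\), and it equals \((\sqrt s-1)^2/2\). This proves the first part, since \(t^\ast\geq1\) means \(s\geq3+2\sqrt2=5.82\ldots\).

Now let \(0<t\leq t^\ast\). The equation \(\Phi(w)=t\) is equivalent to
\[
tw^2-(s-1)w+r+1=0 .
\]
Its roots lie in \((1,\infty)\), the smaller one is \(w^\ast\), and they coincide exactly when \(t=t^\ast\). By \eqref{R}, the function \(R\) decreases with nonzero derivative from \(+\infty\) to \(x^\ast=R(w^\ast)\) on \((1,w^\ast)\), and
\[
R(w)-x^\ast\sim a(w^\ast-w)^p,\qquad w\to w^\ast .
\]
Here \(a>0\), with \(p=2\) for \(t<t^\ast\) and \(p=3\) for \(t=t^\ast\). As in the previous proof, \(W\) is the inverse of this branch on \((x^\ast,\infty)\), and there is no mass on that interval. Inverting, we get a convergent Puiseux expansion
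\[
W(z)=w^\ast-\Big(\frac{z-x^\ast}a\Big)^{1/p}+O\big(|z-x^\ast|^{2/p}\big).
\]
By the identity theorem it holds in a disc around \(x^\ast\), slit along the real axis to the left of \(x^\ast\). Stieltjes inversion now gives
\[
\frac{d\mu_{r,s}}{dx}(x)=-\frac{\Im W(x+i0)}{\pi x}\sim\frac{\sin(\pi/p)}{\pi x^\ast}\Big(\frac{x^\ast-x}a\Big)^{1/p},\qquad x\to x^\ast- .\qedhere
\]
\end{proof}

\begin{remark}
The expression for \(w^\ast\) is the one found in \cite{GNS,Neu} for \(r>s\). So, for fixed \(s>1\) and decreasing \(r\), the family continues exactly until the square root in that expression vanishes. The integer points on this boundary are \(s=(2j+1)^2\), \(r=s-2j^2\) with \(j\geq1\). The first of them gives
\[
\mu_{9,9}=FC_2\boxtimes\mu_{7,9},
\]
where the density of \(\mu_{7,9}\) vanishes like a cube root at \(x^\ast=2^8/3^9\).
\end{remark}

\begin{remark}
The second Gaussian factor also has a meaning for additive convolution. By \cite[Theorem 2]{AHS}, a symmetric law is freely infinitely divisible if and only if its image under \(x\mapsto x^2\) is \(FC_1\boxtimes\sigma\) with \(\sigma\) free regular. For the image \(\mu_{s,s}\) this forces \(\sigma=\mu_{s-1,s}\). By Theorem \ref{family}, this measure exists and is freely infinitely divisible exactly when \(s\geq9\). It is then a compound free Poisson law with nonnegative jumps, hence free regular. So the symmetrized limiting distribution of the singular values of \(T_s\cdots T_1\) in \eqref{product} is freely infinitely divisible if and only if \(s\geq9\).
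\end{remark}

\begin{remark}
For \(s\) truncations with a common ratio \(\ell/n\to1+c\), Theorem \ref{exact} gives
\[
g=\frac{(\sqrt{sc}-1)_+^2}{1+c}.
\]
The limiting distribution of the squared singular values is therefore freely infinitely divisible if and only if \(sc\geq(1+\sqrt{1+c})^2\). A single truncation never satisfies this, and two truncations do so exactly when \(c\geq8\).
\end{remark}

\end{document}
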